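\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[inline]{enumitem}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\bE}{\overline{\mathrm{E}}}
\newcommand{\T}{\intercal}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\nash}{\mathrm{NE}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cheb}{\mathcal{T}}
\newcommand{\inner}[2]{\langle #1 , #2 \rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Provable Guarantees and Matching Lower Bounds for Learning Continuous-Action Graphical Games with Binding Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
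In this paper, we ask how many perturbed Nash equilibria are needed to learn a continuous-action graphical game with quadratic payoffs when the players' budgets are allowed to bind. Consider $n$ players with budget $b$, incoming weights of $\ell_1$-norm at most $B$, and Gaussian noise of known variance $\sigma^2$. We give a method that returns a game in which every player has average regret at most $\epsilon$ at the true equilibria. It needs no incoherence condition, runs in time nearly quadratic in $n$, and uses $(Bb/\epsilon)^{\mathcal{O}(1)}e^{\mathcal{O}(\Gamma)}\log n$ samples, where
\[
\Gamma=\sqrt{Bb/\epsilon}\;\log\Big(1+\big(B\sigma^4/(b^3\epsilon)\big)^{1/6}\Big).
\]
We prove that every method needs order $e^{\Omega(\Gamma)}\log n$ samples, even for in-degree two. If no budget binds, polynomial dependence on $1/\epsilon$ suffices. A large budget does not close this gap: as $b$ grows, $\Gamma$ increases to $(B\sigma/\epsilon)^{2/3}$.
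\end{abstract}

\section{INTRODUCTION}

Strategic agents act with limited resources. An advertiser cannot spend more than its budget, and a firm cannot produce beyond its capacity. At a Nash equilibrium, some agents therefore take the action that they would like best, while others stop at a limit. An observer with noisy measurements cannot tell which agents are in which group. We study what this uncertainty costs when the observer wants to learn the game.

\paragraph{Graphical Games.}
In a graphical game~\cite{kearns}, a graph records which players affect each other's payoffs. With continuous actions and quadratic payoffs, a best response is a linear function of the neighbors' actions, projected onto the feasible set. Equilibria at which the projection is active are central to the economics of networks~\cite{bramoulle}.

\paragraph{Learning Graphical Games.}
Barik and Honorio~\cite{bh19} studied how to learn such a game from perturbed equilibria, with actions in a Euclidean ball of radius $b$. Their block-regularized regression uses a number of samples that is logarithmic in the number of players and polynomial in the degree. It requires mutual incoherence, and its error bound has a noise term that does not decrease with the sample size.

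They also assume that every player has zero payoff at equilibrium, which means that no budget binds, and they suggest that a large $b$ makes this easy to satisfy. However, the equilibria scale with $b$, so the assumption holds for every budget or for none. For almost every choice of weights, it fails at every nonzero equilibrium (Lemma~\ref{lem:generic}). This raises our question: \emph{what is the statistical price of a binding budget?}

\paragraph{Related Work.}
Games with discrete actions were learned from observed play in \cite{ho15,gh17}. For continuous actions, \cite{leng} proposed algorithms for unconstrained quadratic games, and \cite{bh20} treated nonparametric games in which noisy payoffs are observed. Active constraints are common in inverse optimization~\cite{bertsimas}. \cite{aswani} showed that fitting optimality conditions to noisy decisions is inconsistent, and gave a consistent formulation that is NP-hard in general. Convex losses were recently proposed in \cite{li,feik}. In the noise models of these three works, the context is observed exactly. In our problem, a player's context consists of the other players' actions, which are noisy too.

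Without binding budgets, each player gives a linear errors-in-variables model, for which polynomial sample bounds are known in high dimension~\cite{rt,lw}. For nonlinear models in fixed dimension, \cite{bt} gave upper bounds by Fourier smoothing. Under Gaussian noise, such smoothing at resolution $\epsilon/B$ has a variance factor with exponent of order $(B\sigma/\epsilon)^2$.

The closest technical work is that of Carpentier, Delattre, Roquain and Verzelen~\cite{cdrv}. They estimate the smallest of $T$ Gaussian means. When a constant fraction of the means equal the smallest, they obtain the minimax rate $\log^{-3/2}T$ by Chebyshev polynomials and moment matching. Our exponent $2/3$ has the same origin, and our lower bound adapts this construction. One-sided Chebyshev approximations also appear in \cite{kt}, and logarithmic bounds for noisy support estimation in \cite{bky}.

We borrow four further ideas. Removing Gaussian noise by adding imaginary noise is due to Stefanski~\cite{stefanski,novick}. Online learning with debiased gradients appears in \cite{css}. The use of an update direction that only needs to point toward the true parameter follows \cite{glmtron}. Lower bounds by moment matching go back to \cite{lns,cl}.

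\paragraph{Our Contribution.}
We allow any budget to bind and obtain the following guarantees:
\begin{enumerate*}
\item {\bf Correctness -} The learned game explains the true equilibria to any desired accuracy, at any noise level, without an incoherence or eigenvalue condition.
\item {\bf Computational efficiency -} With the other parameters fixed, the running time is $\mathcal{O}(n^2\log n)$.
\item {\bf Sample complexity -} Our upper and lower bounds are both proportional to $\log n$. Their exponents agree up to absolute constants and an additive term $\mathcal{O}(\log(Bb/\epsilon))$, for all noise levels and budgets.
\end{enumerate*}

To our knowledge, neither bound was known for these games, or for errors-in-variables regression with a saturating link. The main step is to split the best-response condition into one convex quadratic equation and one linear inequality in the weights. The equation can be learned at polynomial cost. The inequality is responsible for the whole exponential factor. When the equation alone determines the weights, we recover the equilibrium set approximately and the graph exactly at polynomial cost, even if budgets bind.

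\section{PRELIMINARIES}

We use the games of \cite{bh19}. There are $n\ge2$ players. Player $i$ chooses $x_i\in\real^k$ with $\|x_i\|_2\le b$. We write $\x$ for the joint action, $\x_{-i}\in\real^{(n-1)k}$ for the actions of the others, and $\Pi$ for Euclidean projection onto the ball of radius $b$.

\paragraph{Parametric Payoffs.}
A game is a block matrix $\bW$ with blocks $W_{ij}\in\real^{k\times k}$ and $W_{ii}=0$. The in-neighbors of $i$ are $S_i=\{j\mid W_{ij}\neq0\}$. Let $W_{i\cdot}\in\real^{k\times(n-1)k}$ collect the blocks with $j\ne i$. The \emph{target} of player $i$ is $z_i=W_{i\cdot}\x_{-i}$, its payoff is $-\|x_i-z_i\|_2$, and its best response is $\Pi(z_i)$. Its budget \emph{binds} if $\|z_i\|_2>b$. Its regret and best-response error are
\[
\reg_i(\bW,\x)=\|x_i-z_i\|_2-(\|z_i\|_2-b)_+,\qquad
\err_i(\bW,\x)=\|x_i-\Pi(z_i)\|_2 .
\]
The triangle inequality gives $\reg_i\le\err_i$, with equality when $k=1$. The set $\nash_\epsilon(\bW)$ of $\epsilon$-equilibria consists of the joint actions with $\reg_i\le\epsilon$ for all $i$, and $\nash(\bW)=\nash_0(\bW)$.

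\paragraph{Sampling.}
Let $\bW^*$ be the true game. Nature fixes arbitrary probability laws $\mu_1,\dots,\mu_T$ on $\nash(\bW^*)$ and draws $\x^t\sim\mu_t$ independently. We observe $\x^t+\mathbf{e}^t$ for $t=1,\dots,T$. Let $\bE$ denote expectation over a fresh $\x\sim\frac1T\sum_t\mu_t$. We call a game $\hat\bW$ an \emph{$\epsilon$-fit} if
\[
\bE\,\reg_i(\hat\bW,\x)\le\epsilon\qquad\text{for every player } i .
\]
Point masses $\mu_t$ give the non-probabilistic selection of \cite{bh19}. Equal laws give an out-of-sample guarantee. A guarantee about all equilibria needs a further assumption, since nature could always select $\x=0$.

\paragraph{Norms and Notations.}
For a matrix, $\|\cdot\|_1$ is the sum of the absolute values of the entries, $\|\cdot\|_F$ is the Frobenius norm, and $\inner{\cdot}{\cdot}$ is the entrywise inner product. We write $U_S$ for the blocks of $U$ indexed by $S$, and $s_\pm=\max(\pm s,0)$. The Chebyshev polynomial of degree $m$ is $\cheb_m$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

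\section{MAIN RESULT}

We first state our assumptions. The third is used only for recovering the equilibrium set and the graph.

\begin{assumption}[Bounded weights]\label{as:weights}
For a known $B\ge\max(3,\sqrt k)$, we have $\|W^*_{i\cdot}\|_1\le B$ for all $i$.
\end{assumption}
\begin{assumption}[Gaussian noise]\label{as:noise}
The vectors $\mathbf{e}^t\sim N(0,\sigma^2 I)$ are independent of each other and of the equilibria, and $\sigma>0$ is known.
\end{assumption}
\begin{assumption}[Excitation]\label{as:exc}
Let $q_i(U)=b^{-2}\,\bE\big[\|U\x_{-i}\|_2^2-b^{-2}\inner{x_i}{U\x_{-i}}^2\big]$. There are known $\alpha\in(0,1]$ and $\beta\ge1$ such that, for all $i$ and all $U\in\real^{k\times(n-1)k}$,
\[
\|U_{S_i}\|_1\le(1-\alpha)\|U_{S_i^c}\|_1+\beta\sqrt{q_i(U)} .
\]
\end{assumption}

Assumption~\ref{as:weights} covers games of bounded degree with bounded entries, and also dense games with weak interactions. Assumption~\ref{as:noise} is narrower than the sub-Gaussian model of \cite{bh19}. Our lower bound therefore applies to that model, but we prove the upper bounds only for Gaussian noise. Assumption~\ref{as:exc} is a robust null space property~\cite{fr}, and it is compatible with binding budgets. For example, it holds with $\alpha=1/2$ for the scalar game with targets $z_1=2x_2$, $z_2=x_1/2$ and $z_3=2x_1$, when $x_1$ is uniform on $[-b,b]$.

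Our estimator treats each player $i$ separately. We first add imaginary noise to the data, forming
\[
\tilde\x^t=\x^t+\mathbf{e}^t+\sqrt{-1}\,\mathbf{f}^t
\]
with independent $\mathbf{f}^t\sim N(0,\sigma^2I)$. Let $\mathcal{W}$ be the $\ell_1$-ball of radius $B$ in $\real^{k\times(n-1)k}$. It has $D=2(n-1)k^2$ vertices. The method takes a real matrix-valued function $g(W,\tilde\x)$ and parameters $N,G,\omega$. In round $l=1,\dots,N$, it sets
\begin{equation}\label{eq:method}
W_l=\frac{\sum_v v\exp(-\omega\inner{g_1+\dots+g_{l-1}}{v})}{\sum_v \exp(-\omega\inner{g_1+\dots+g_{l-1}}{v})},
\end{equation}
where $v$ ranges over the vertices of $\mathcal{W}$. It then draws $t$ uniformly from $\{1,\dots,T\}$. If $t$ was drawn before, then $g_l=0$. Otherwise, $g_l$ is $g(W_l,\tilde\x^t)$ with each entry clipped to $[-G,G]$. The output is $\hat W_{i\cdot}=\frac1N\sum_lW_l$. We choose $g$ and the parameters in the proof. Define
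\begin{equation}\label{eq:Gamma}
\Gamma=\sqrt{\frac{Bb}{\epsilon}}\;\log\Big(1+\Big(\frac{B\sigma^4}{b^3\epsilon}\Big)^{1/6}\Big).
\end{equation}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:weights} and~\ref{as:noise} hold, and let $0<\epsilon\le b$ and $0<\delta<1$. For each claim below, a version of method~\eqref{eq:method} achieves it with probability at least $1-\delta$.
\begin{enumerate}
\item If $T\ge(Bb/\epsilon)^Ce^{C\Gamma}\log(n/\delta)$, then $\bE\,\err_i(\hat\bW,\x)\le\epsilon$ for all $i$. In particular, $\hat\bW$ is an $\epsilon$-fit.
\item If almost surely no budget binds, then $T\ge(B(b+\sigma)/\epsilon)^C\log(n/\delta)$ suffices for the same conclusion.
\item If Assumption~\ref{as:exc} holds and $T\ge(\beta B(b+\sigma)/(\alpha\epsilon))^C\log(n/\delta)$, then
\[
\nash(\hat\bW)\subseteq\nash_\epsilon(\bW^*)\quad\text{and}\quad\nash(\bW^*)\subseteq\nash_\epsilon(\hat\bW).
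\]
If also $\|W^*_{ij}\|_1>2\epsilon/b$ on every edge, then $S_i=\{j\mid\|\hat W_{ij}\|_1>\epsilon/b\}$ for all $i$.
\end{enumerate}
\end{theorem}

The first claim is our main upper bound. The second is of a known type~\cite{rt,lw} and is included for comparison.

\begin{proof}
Dividing actions, $\sigma$ and $\epsilon$ by $b$, we may take $b=1$. All lemmas are stated in these units and are proved in the appendices. Fix $i$ and write $W^*=W^*_{i\cdot}$. For a fixed equilibrium $\x$, let $\tilde\x$ be its complex noisy version, and let $\E$ average over the noise. We begin with a guarantee for the update rule.

\begin{lemma}[Averaged weights]\label{lem:online}
Let $V\ge1$ and $0<\eta\le1$, and let $\psi(W,\x)$ be convex in $W$. Suppose that for all $W\in\mathcal{W}$ and almost all sampled equilibria $\x$, every entry of $g(W,\tilde\x)$ has second moment at most $V^2$, and
\[
\inner{\E\,g(W,\tilde\x)}{W-W^*}\ge\psi(W,\x).
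\]
If $T\ge10^5(BV/\eta)^5\log(D/\delta)$, then for $N,G,\omega$ depending only on $B,V,\eta,D,\delta$, we have $\bE\,\psi(\hat W_{i\cdot},\x)\le\eta$ with probability at least $1-\delta$.
\end{lemma}

We apply this lemma with $\delta/n$ in place of $\delta$ and take a union bound over the players. Since $k\le B^2$, we have $\log(Dn/\delta)\le B^C\log(n/\delta)$.

\paragraph{An equation and an inequality.}
For $W\in\mathcal{W}$, put
\[
y=x_i,\qquad r=\frac{W\x_{-i}-y}{2B},\qquad \rho=\sqrt{r^\T r},\qquad s=y^\T r,\qquad Q=\rho^2-s^2=r^\T(I-yy^\T)r .
\]
Then $|s|\le\rho\le1$. Let $r^*$ be the value of $r$ at $W^*$. The best-response condition $y=\Pi(y+2Br^*)$ says that
\begin{equation}\label{eq:kkt}
r^*=\nu y\quad\text{for some }\nu\ge0\text{ with }\nu(1-\|y\|_2^2)=0 .
\end{equation}
In particular, $(I-yy^\T)r^*=0$. Thus $Q=0$ and $s\ge0$ at $W^*$, whether or not the budget binds. The next lemma is a quantitative converse.

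\begin{lemma}[Convex surrogate]\label{lem:surrogate}
For $\eta>0$, the function $L=s_-+Q/\eta^2$ is convex in $W$, and $\|y-\Pi(W\x_{-i})\|_2\le4B(L+\eta)$.
\end{lemma}

To enforce $s\ge0$ through the noise, we need an analytic substitute for the indicator of the negative axis. It may be very large on that axis, and this freedom is what keeps the exponent small. Let
\[
\gamma(\eta)=\eta^{-1/2}\log\big(1+(\sigma^4/\eta)^{1/6}\big),\qquad\text{so that }\Gamma=\gamma(\epsilon/B).
\]

\begin{lemma}[One-sided step]\label{lem:step}
For $0<\eta\le1$, there are a number $K$ with $\eta^{-1}\le K\le\eta^{-1}e^{210(1+\gamma(\eta))}$ and an entire function $\kappa$, real on the real axis, such that:
\begin{enumerate}
\item[(a)] $\kappa\ge0$ on $[-1,1]$, $\kappa\ge1/2$ on $[-1,-\eta]$, and $t\kappa(t)\le\eta$ on $[0,1]$;
\item[(b)] $\kappa(1)=0$, and $|\kappa'(\zeta)|\le K\exp\big((\im\zeta)^2/(16\sigma^2)\big)$ for all $\zeta\in\mathbb{C}$.
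\end{enumerate}
\end{lemma}

The noise in $s$ is quadratic, so its tails are too heavy for the bound in (b). We therefore evaluate $\kappa$ at $\pm\rho$ and interpolate linearly to $s$. Define
\begin{equation}\label{eq:field}
h=\frac{\kappa(\rho)+\kappa(-\rho)}2+s\,\frac{\kappa(\rho)-\kappa(-\rho)}{2\rho},\qquad F=K^3(r-sy)-hy .
\end{equation}
Both fractions are even entire functions of $\rho$, and hence entire functions of $r^\T r$. So $F$ extends to an entire function of $(y,r)\in\mathbb{C}^{2k}$.

\begin{lemma}[Update direction]\label{lem:field}
For all $W\in\mathcal{W}$ and $\x\in\nash(\bW^*)$, we have $\inner{F}{r-r^*}\ge L/4-2\eta$.
\end{lemma}

Let $\tilde y$ and $\tilde r$ be computed from $\tilde\x$ by the same formulas as $y$ and $r$. For a vector-valued function $H(y,r)$, put
\[
g_H(W,\tilde\x)=\frac1{2B}\re\big[H(\tilde y,\tilde r)\,\tilde\x_{-i}^\T\big].
\]

\begin{lemma}[Removing the noise]\label{lem:unbiased}
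Let $H$ be one of $F$, $r$ and $r-sy$. Then $\inner{\E\,g_H}{W-W^*}=\inner{H(y,r)}{r-r^*}$. Every entry of $g_H$ has second moment at most $V^2$, where $V=CK^3B^4(1+\sigma)^4$ for $H=F$, and $V=CB^4(1+\sigma)^4$ in the other two cases.
\end{lemma}

\paragraph{Choice of $g$.}
For the first claim, take $g=g_F$, $\eta=\epsilon/(52B)$ and $\psi=L/4-2\eta$. By Lemmas~\ref{lem:surrogate}, \ref{lem:field} and~\ref{lem:unbiased}, Lemma~\ref{lem:online} applies. It gives $\bE L\le12\eta$ at $\hat W_{i\cdot}$, so Lemma~\ref{lem:surrogate} gives $\bE\,\err_i\le52B\eta=\epsilon$. By Lemma~\ref{lem:gamma}, both $\gamma(\eta)$ and $\log(1+\sigma)$ are at most $C\Gamma$. Since $B/\epsilon\ge3$, we get $BV/\eta\le(B/\epsilon)^Ce^{C\Gamma}$, which yields the stated sample size.

For the second claim, $r^*=0$. Take $g=g_r$, $\psi=\rho^2$ and $\eta=(\epsilon/(2B))^2$. Then $\bE\,\err_i\le2B\,\bE\rho\le\epsilon$.

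For the third claim, take $\lambda=(\alpha\epsilon/(5\beta))^2/B$, $\eta=\lambda^2$ and $g=4B^2g_{r-sy}+\lambda\sign(W)$. By \eqref{eq:kkt},
\[
\inner{r-sy}{r-r^*}=Q=(r-r^*)^\T(I-yy^\T)(r-r^*).
\]
So Lemma~\ref{lem:online} applies with $\psi=4B^2Q+\lambda(\|W\|_1-\|W^*\|_1)$. Writing $U=\hat W_{i\cdot}-W^*$, it gives
\[
q_i(U)+\lambda\big(\|\hat W_{i\cdot}\|_1-\|W^*\|_1\big)\le\lambda^2 .
\]
Hence $q_i(U)\le2\lambda B$ and $\|U_{S_i^c}\|_1\le\|U_{S_i}\|_1+\lambda$. By Assumption~\ref{as:exc}, each of $\|U_{S_i}\|_1$ and $\|U_{S_i^c}\|_1$ is at most $(\lambda+\beta\sqrt{2\lambda B})/\alpha$. Thus $\|U\|_1\le5\beta\sqrt{\lambda B}/\alpha=\epsilon$. As $\Pi$ is nonexpansive, the best responses of the two games differ by at most $\epsilon$ at every joint action. This gives both inclusions. The bound $\|U\|_1\le\epsilon$ also gives the statement about $S_i$.
\end{proof}

Our second theorem shows that the factor $e^{\mathcal{O}(\Gamma)}$ is necessary. It allows unlimited computation, and an output game with arbitrary weights.

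\begin{theorem}\label{thm:lower}
Let $n\ge5$, $B\ge\max(3,\sqrt k)$ and $0<\epsilon\le10^{-5}b$, and let Assumption~\ref{as:noise} hold. Suppose that a method returns an $\epsilon$-fit with probability at least $2/3$ whenever the equilibria are i.i.d.\ and the true game satisfies Assumption~\ref{as:weights}, has nonnegative weights and has in-degree at most two. Then
\[
T\ge c\,\big(b/\epsilon+e^{\Gamma/400}\big)\log n .
\]
\end{theorem}

\begin{proof}
Again take $b=1$. Our games use only the first coordinate of each action, so we treat their actions and weights as scalars. A \emph{gadget} has five players $0,1,1',2,2'$. Players $1$ and $1'$ put weight one on each other, as do $2$ and $2'$. Player $0$ has target $ax_1+\theta x_2$. The equilibria have $x_{1'}=x_1$ and $x_{2'}=x_2$, and we identify them with the triples $(x_0,x_1,x_2)\in[-1,1]^3$ that satisfy $x_0=\Pi(ax_1+\theta x_2)$.

\begin{lemma}[From two gadgets to $n$ players]\label{lem:gadget}
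Let $P_0$ and $P_1$ be laws on the equilibria of two gadgets, each with $a,\theta\ge0$ and $a+\theta\le B$. Put $R_j(w)=\E_{P_j}|x_0-\Pi(w_1x_1+w_2x_2)|$. Suppose that $\max(R_0(w),R_1(w))>4\epsilon$ for all $w\in\real^2$, and that the two laws of one noisy observation are within total variation $p\le1/2$. Then the method needs $T\ge(c/p)\log n$.
\end{lemma}

First, for $j\in\{0,1\}$, take $(a,\theta)=(j,0)$ and $x_2=0$. Let $x_1=1$ with probability $9\epsilon$, and $x_1=0$ otherwise. Then $R_0+R_1\ge9\epsilon$, and Lemma~\ref{lem:gadget} with $p=9\epsilon$ gives $T\ge(c/\epsilon)\log n$.

For the exponential term, we hide an edge that matters only when player $0$ spends its whole budget.

\begin{lemma}[Matching moments]\label{lem:moments}
For every integer $m\ge1$ and every $\Delta>0$, there are probability laws $\pi_0$ on $[0,5m^2\Delta]$ and $\pi_1$ on $[\Delta,5m^2\Delta]$ that have the same first $m$ moments and satisfy $\pi_0(\{0\})\ge2/3$.
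\end{lemma}

Put $\eta=\epsilon/B$, $m_1=(\sigma/\eta)^{2/3}$, $m_2=\eta^{-1/2}$, $m_*=\min(m_1,m_2)$ and $m=\lfloor m_*/200\rfloor$. Note that $m_2>200$. If $m=0$, then $\Gamma\le m_1<200$, and the first bound proves the theorem. So let $m\ge1$.

Take $\Delta=100\epsilon$, $a=B-1$ and $\theta=j\Delta$. Under $P_j$, the triple $(x_0,ax_1,x_2)$ has each of the following types with probability $1/3$:
\[
\text{I: }\big(\tfrac12,\tfrac12,0\big);\qquad
\text{II: }(1,\,1+v,\,-1),\ v\sim\pi_j;\qquad
\text{III: }(1,\,1+v-\Delta,\,1),\ v\sim\pi_{1-j}.
\]
These actions are feasible, because $5m^2\Delta\le B/80\le a-1$. The target of player $0$ is $1/2$ in type I and at least $1$ in the other two types. So they are equilibria.

\paragraph{No weights fit both laws.}
Suppose that $R_0(w)$ and $R_1(w)$ are both at most $4\epsilon$, and write $w_1=au$. Type I gives $|u-1|\le24\epsilon$. The atom $v=0$ has probability at least $2/9$, in type II under $P_0$ and in type III under $P_1$. It gives
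\[
u-w_2\ge1-18\epsilon,\qquad u(1-\Delta)+w_2\ge1-18\epsilon .
\]
Adding these, $2-36\epsilon\le u(2-\Delta)\le2-\Delta+48\epsilon$. This contradicts $\Delta=100\epsilon$.

\paragraph{The observations are close.}
Given the type, an observation depends on $v$ only through the average of the two noisy copies of $x_1$. This amounts to observing $v$ with Gaussian noise of variance $\tau^2=a^2\sigma^2/2\ge2B^2\sigma^2/9$. We apply Lemma~\ref{lem:tv} with half-length $A=250m^2B\eta$. Here
\[
q=\frac{eA^2}{m\tau^2}\le8\cdot10^5\Big(\frac m{m_1}\Big)^3\le e^{-2}\Big(\frac{m_*}{m_1}\Big)^3 .
\]
So the total variation is at most $p=\exp\big(-m(1+\log(m_1/m_*))\big)\le1/e$. Since $m\ge m_*/400$, Lemma~\ref{lem:gamma} gives $p\le e^{-\Gamma/400}$. Lemma~\ref{lem:gadget} completes the proof.
\end{proof}

\paragraph{Sample and Time Complexity.}
Let $T^*$ be the least sample size with which some method returns an $\epsilon$-fit with probability at least $2/3$ under Assumptions~\ref{as:weights} and~\ref{as:noise}. For fixed $B$ and $\epsilon\le cb$, our theorems give, uniformly in $n\ge5$, $\sigma$, $b$ and $\epsilon$,
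\[
\log\frac{T^*}{\log n}\asymp\log\frac b\epsilon+\Gamma,\qquad
\Gamma\asymp\begin{cases}(B\sigma/\epsilon)^{2/3}&\text{if }\epsilon\ge B\sigma^4/b^3,\\[3pt]
\sqrt{Bb/\epsilon}\,\log\big(eB\sigma^4/(b^3\epsilon)\big)&\text{otherwise.}\end{cases}
\]
With everything but $T$ fixed, the best achievable regret is of order $(\log\log T/\log T)^2$.

Polynomial dependence on the degree is lost too. Replace the pair $1,1'$ by a directed cycle of $d\ge2$ players who copy one another, and let player $0$ put weight one on each. The proof of Theorem~\ref{thm:lower} then applies to gadgets of $d+3$ players, with $B=d+1$ and with $\sigma\sqrt{2/d}$ in place of $\sigma$. For fixed $\sigma$, $b$ and $\epsilon\le10^{-5}b$, games with in-degree $d+1$ and weights in $[0,1]$ therefore need $e^{\Omega(d^{1/3})}$ samples.

One round for one player takes $\mathcal{O}(nk^2)$ operations and two evaluations of $\kappa$. The function $\kappa$ is the integral of a Gaussian times a polynomial of degree $\mathcal{O}(1+\Gamma)$, so it has a closed form in terms of the error function. We count arithmetic, elementary functions and the error function at unit cost. The total time is then $\mathcal{O}\big(nN(nk^2+\mathrm{poly}(\Gamma))\big)$, where $N$ is at most the sample bound in Theorem~\ref{thm:upper}.

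\paragraph{Concluding Remarks.}
We leave two questions open. The first is whether the exponent $\Gamma$ can be achieved for every known sub-Gaussian noise law. The second is whether it can be achieved for every convex action set. Our equation $Q=0$ relies on the algebraic boundary of the ball.

\appendix

\section{Proofs of Theorems and Lemmas}

\subsection{Proof of Lemma~\ref{lem:online}}
\begin{proof}
Take
\[
G=\frac{6BV^2}\eta,\qquad N=\Big\lceil\Big(\frac{15BG}\eta\Big)^2\log\frac D\delta\Big\rceil,\qquad\omega=\frac1{BG}\sqrt{\frac{2\log D}N}.
\]
The assumption on $T$ gives $T\ge6BVN/\eta$. For $D$ experts with losses in $[-BG,BG]$, exponential weights has regret at most $(\log D)/\omega+\omega N(BG)^2/2$ \cite[Theorem 2.2]{cbl}. Since $W^*$ is a convex combination of the vertices,
\[
\sum_{l=1}^N X_l\le BG\sqrt{2N\log D},\qquad\text{where }X_l=\inner{g_l}{W_l-W^*}.
\]
Condition on the indices and samples used before round $l$. The unused samples keep their original laws. Clipping changes the mean of an entry by at most $V^2/G$, and $\|W_l-W^*\|_1\le2B$. The hypotheses also imply $\psi\le2BV$. Therefore
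\[
\E[X_l\mid\text{past}]\ge\frac1T\sum_{t\text{ unused}}\E_{\mu_t}\psi(W_l,\x)-\frac{2BV^2}G
\ge\bE\,\psi(W_l,\x)-\frac{2BVN}T-\frac{2BV^2}G .
\]
We have $|X_l|\le2BG$. By the Azuma--Hoeffding inequality, with probability at least $1-\delta$, the sum of these conditional means exceeds $\sum_lX_l$ by at most $2BG\sqrt{2N\log(1/\delta)}$. By convexity,
\[
\bE\,\psi(\hat W_{i\cdot},\x)\le5BG\sqrt{\frac{\log(D/\delta)}N}+\frac{2BVN}T+\frac{2BV^2}G\le\eta .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:surrogate}}
\begin{proof}
Both $r$ and $s$ are affine in $W$, and $I-yy^\T$ is positive semidefinite. So $L$ is convex.

Let $E=\|y-\Pi(y+2Br)\|_2$. If $s\le0$, nonexpansiveness gives $E\le2B\rho\le2B(s_-+\sqrt Q)$. If $s>0$, write $r=ay/\|y\|_2+r_\perp$, with $a>0$ and $r_\perp$ orthogonal to $y$. Then
\[
Q=\|r_\perp\|_2^2+a^2(1-\|y\|_2^2).
\]
Removing $r_\perp$ moves the projection by at most $2B\|r_\perp\|_2$. Also $\min(a,1-\|y\|_2)^3\le a^2(1-\|y\|_2)\le Q$. Hence
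\[
E\le2B\|r_\perp\|_2+\min(2Ba,\,1-\|y\|_2)\le2B\big(Q^{1/2}+Q^{1/3}\big).
\]
As $Q\le1$, both cases give $E\le2B(s_-+2Q^{1/3})$. Finally, $Q^{1/3}\le\eta+Q/\eta^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:step}}
\begin{proof}
We may assume $\sigma\ge\eta$. Otherwise, we use the function built for noise level $\eta$, at which $\gamma(\eta)\le1$ and (b) is stronger than required.

Let $m_1,m_2,m_*$ be as in Lemma~\ref{lem:gamma}, so that $m_*\ge1$. Choose an odd integer $m\in[5m_*,7m_*]$ and put $A=\min(1,10\sigma\sqrt m)$. Then $A/m^2\le\eta$. Indeed, either $m\ge m_2$ and $m^{-2}\le\eta$, or $m\ge5m_1$ and $10\sigma m^{-3/2}\le\eta$. Define
\[
P(t)=\frac{\cheb_m(\sqrt{t/A})}{m\sqrt{t/A}},\qquad
\phi(t)=P(t)^4e^{-t^2/(32\sigma^2)},\qquad
\kappa(t)=\frac1\eta\int_t^1\phi(v)\,dv .
\]
Since $m$ is odd, $P$ is a real polynomial with $|P(0)|=1$ and all roots in $(0,A)$. Thus $\kappa$ is entire, $\kappa(1)=0$, and $\kappa\ge0$ on $[-1,1]$. Moreover, $|P|\ge1$ on the negative axis. So $\kappa(t)\ge e^{-1/32}\ge1/2$ for $t\le-\eta$.

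Next, we show that $\phi(t)\le\eta^2/t^2$ on $(0,1]$. For $t\le A$, this follows from $|\cheb_m|\le1$ on $[0,1]$ and $A/m^2\le\eta$. If $A<t\le1$, then $A=10\sigma\sqrt m$. With $u=t/A>1$,
\[
\cheb_m(\sqrt u)^4\le(4u)^{2m}\le e^{3mu^2}\le e^{t^2/(32\sigma^2)},
\]
which gives the same bound. Integrating, $\kappa(t)\le\eta/t$. This proves (a).

For (b), the leading coefficient of $\cheb_m$ is $2^{m-1}$ and its roots lie in $(-1,1)$. Factoring gives $|P(\zeta)|^4\le(4+4|\zeta|/A)^{2m}$. Put $w=|\zeta|/(10\sigma\sqrt m)$ and $R=\max(1,10\sigma\sqrt m)$, so that $|\zeta|/A=Rw$. Since $\re(\zeta^2)=|\zeta|^2-2(\im\zeta)^2$,
\[
|\phi(\zeta)|\,e^{-(\im\zeta)^2/(16\sigma^2)}\le(4R)^{2m}e^{2mw-3mw^2}\le(4R)^{2m}e^{m/3}\le(5R)^{2m}.
\]
So (b) holds with $K=\eta^{-1}(5R)^{2m}$. Finally, $\sigma=m_1^{3/2}/m_2^2\le m_1^{3/2}/m_*^2$, which gives $5R\le135(m_1/m_*)^{3/2}$. By Lemma~\ref{lem:gamma},
\[
2m\log(5R)\le70\,m_*\big(1+\log(m_1/m_*)\big)\le210\,\gamma(\eta).\qedhere
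\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:field}}
\begin{proof}
By continuity in $r$, we may assume $\rho>0$. Then
\[
h=\frac{\rho+s}{2\rho}\,\kappa(\rho)+\frac{\rho-s}{2\rho}\,\kappa(-\rho)\ge0 .
\]
By \eqref{eq:kkt}, $\inner{F}{r^*}=-\nu h\|y\|_2^2\le0$. It therefore suffices to bound $\inner{F}{r}=K^3Q-hs$ from below.

Suppose that $s\ge0$. Then $\rho-s\le\sqrt Q$, and Lemma~\ref{lem:step}(b) gives $\kappa(-\rho)\le2K$. Thus
\[
hs\le h\rho\le\rho\kappa(\rho)+K\sqrt Q\le\eta+K\sqrt Q .
\]
Suppose that $s<0$. Then $-hs\ge0$. If moreover $s\le-\eta$, then $\rho\ge\eta$ and $h\ge\kappa(-\rho)/2\ge1/4$. In all cases,
\[
-hs\ge s_-/4-\eta-K\sqrt Q .
\]
Since $K\ge1/\eta\ge1$, we have $K\sqrt Q\le\eta+K^3Q/4$ and $K^3\ge\eta^{-2}$. Hence $\inner{F}{r}\ge\frac34K^3Q+s_-/4-2\eta\ge L/4-2\eta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:unbiased}}
\begin{proof}
Let $\tilde\rho$ be a square root of $\tilde r^\T\tilde r$, and let $\|\cdot\|_2$ denote the Hermitian norm. Then $|\tilde\rho|\le\|\tilde r\|_2$, and
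\[
2(\im\tilde\rho)^2=|\tilde\rho^2|-\re(\tilde\rho^2)\le\|\tilde r\|_2^2-\|\re\tilde r\|_2^2+\|\im\tilde r\|_2^2=2\|\im\tilde r\|_2^2 .
\]
Put $J=\exp\big(\|\im\tilde r\|_2^2/(16\sigma^2)\big)$. Integrating Lemma~\ref{lem:step}(b) along segments gives
\[
|\kappa(\pm\tilde\rho)|\le(1+\|\tilde r\|_2)KJ,\qquad|\kappa(\tilde\rho)-\kappa(-\tilde\rho)|\le2|\tilde\rho|KJ .
\]
Fix a scalar coordinate $\tilde x$ of $\tilde\x_{-i}$, and put $Z=1+\|\tilde r\|_2+\|\tilde y\|_2+|\tilde x|$. Then $|h(\tilde y,\tilde r)|\le KJZ^2$. It follows that $\|H(\tilde y,\tilde r)\|_2|\tilde x|$ is at most $3K^3JZ^4$ for $H=F$, and at most $2Z^4$ in the other two cases.

The vector $\im\tilde r$ is centered Gaussian, with
\[
\E\|\im\tilde r\|_2^2=\sigma^2(\|W\|_F^2+k)/(4B^2)\le\sigma^2 .
\]
Diagonalizing its covariance shows that $\|\im\tilde r\|_2^2/\sigma^2$ is at most a convex combination of squared standard Gaussians. Jensen's inequality gives $\E J^4\le\sqrt2$. Gaussian moment bounds give $(\E Z^{16})^{1/16}\le C(1+\sigma\sqrt k)\le CB(1+\sigma)$. The second moment bounds now follow from the Cauchy--Schwarz inequality.

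Each entry $f(\tilde\x)$ of $H(\tilde y,\tilde r)\tilde\x_{-i}^\T$ is thus an integrable entire function of $\tilde\x$. The law of $\xi=\tilde\x-\x$ is invariant under multiplication by complex numbers of modulus one. By Fubini's theorem and the mean value property,
\[
\E f(\x+\xi)=\E\,\frac1{2\pi}\int_0^{2\pi}f\big(\x+e^{\sqrt{-1}\,\varphi}\xi\big)\,d\varphi=f(\x).
\]
So $\E\,g_H=H(y,r)\x_{-i}^\T/(2B)$. The claimed identity follows, because $(W-W^*)\x_{-i}=2B(r-r^*)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gadget}}
\begin{proof}
Take $M=\lfloor n/5\rfloor$ disjoint gadgets. The remaining players have zero weights and play zero. Give each gadget an independent uniform bit $j$, which selects its game. In each sample, and independently for each gadget, draw an equilibrium from $P_j$ and multiply it by a uniform sign. The result is still an equilibrium, as $\Pi$ is odd.

We first show that an $\epsilon$-fit $\hat\bW$ determines all the bits. Fix a gadget with bit $j$, and draw a fresh joint action. Under $\hat\bW$, the first coordinate of the target of player $0$ is $w_1x_1+w_2x_2+\xi$. Here $w$ is read from $\hat\bW$, while $\xi$ comes from the other gadgets. Thus $\xi$ is symmetric and independent of this gadget. The function $f(z)=|x_0-\Pi(z)|$ is nonnegative and quasiconvex, so
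\[
f(z+\xi)+f(z-\xi)\ge f(z).
\]
Together with Lemma~\ref{lem:scalar}, this gives $R_j(w)\le4\,\bE\,\reg_0(\hat\bW,\x)\le4\epsilon$. By hypothesis, only one value of $j$ can satisfy this.

Next, the random signs do not increase total variation, since the noise is symmetric. So the two laws of one observation of a gadget can be written as mixtures that give weight $1-p$ to a common component. With probability $(1-p)^T\ge e^{-2pT}$, all observations of a gadget come from this component. These events are independent of each other and of the bits. Given the set of gadgets for which they occur, the bits of those gadgets are uniform and independent of the data. Hence all bits are found with probability at most
\[
\big(1-\tfrac12e^{-2pT}\big)^M\le\exp\big(-\tfrac12Me^{-2pT}\big).
\]
This can be at least $2/3$ only if $2pT\ge\log(1.2M)\ge c\log n$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:moments}}
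\begin{proof}
Map $[-1,1]$ affinely onto $[\Delta,(1+4m^2)\Delta]$. Let $t_0<\dots<t_m$ be the images of the points where $|\cheb_m|=1$. Let $c_0,\dots,c_m$ be the values at $0$ of the Lagrange basis polynomials for these nodes. Then $f(0)=\sum_lc_lf(t_l)$ for every polynomial $f$ of degree at most $m$. In particular, $\sum_lc_l=1$.

Since $0<t_0$, the $c_l$ alternate in sign, and so do the values of the rescaled Chebyshev polynomial at the nodes. Therefore
\[
\sum_l|c_l|=\cheb_m\Big(1+\frac1{2m^2}\Big)\le\cheb_m\Big(\cosh\frac1m\Big)=\cosh1<2 .
\]
So $Z=\sum_l(c_l)_+=1+\sum_l(c_l)_-$ is at most $3/2$. Writing $\delta_t$ for a point mass, take
\[
\pi_0=\frac1Z\Big(\delta_0+\sum_l(c_l)_-\delta_{t_l}\Big),\qquad\pi_1=\frac1Z\sum_l(c_l)_+\delta_{t_l}.\qedhere
\]
\end{proof}

\section{Proofs of Auxiliary Lemmas}

\subsection{Binding budgets at nonzero equilibria}
\begin{lemma}\label{lem:generic}
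Whether some budget binds at some equilibrium of $\bW$ does not depend on $b>0$. If $\det(I-\bW)\ne0$, then some budget binds at every nonzero equilibrium. If $\det(I-\bW)<0$, then a nonzero equilibrium exists.
\end{lemma}
\begin{proof}
Multiplying the budget and all actions by a positive constant multiplies all payoffs by it. This proves the first statement. An equilibrium with no binding budget satisfies $\x=\bW\x$, which proves the second.

For the third, apply $\Pi$ to each block. The map $\x\mapsto\x-\Pi(\bW\x)$ is a bounded perturbation of the identity, so it has Brouwer degree $1$ on a large ball. Near the origin it equals $(I-\bW)\x$, which has index $-1$. It therefore has another zero.
\end{proof}

\subsection{Properties of the exponent}
\begin{lemma}\label{lem:gamma}
For $0<\eta\le1$, put $m_1=(\sigma/\eta)^{2/3}$, $m_2=\eta^{-1/2}$ and $m_*=\min(m_1,m_2)$. Then
\[
\gamma(\eta)\le m_*\big(1+\log(m_1/m_*)\big)\le3\gamma(\eta),\qquad\tfrac23\log(1+\sigma)\le\gamma(\eta)\le m_1 ,
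\]
and $\gamma(\eta/\lambda)\le\lambda^{2/3}\gamma(\eta)$ for $\lambda\ge1$.
\end{lemma}
\begin{proof}
With $u=m_1/m_2$, we have $\gamma(\eta)=m_2\log(1+u)\le m_1$. If $u\le1$, then $u\log2\le\log(1+u)\le u$. If $u>1$, then $\log(1+u)\le1+\log u\le3\log(1+u)$. These give the first chain. Next, $\gamma(\eta)\ge\log(1+\sigma^{2/3})\ge\frac23\log(1+\sigma)$. The last claim follows from $\log(1+\lambda^{1/6}u)\le\lambda^{1/6}\log(1+u)$.
\end{proof}

\subsection{Gaussian mixtures with matching moments}
The following estimate is standard~\cite{cl}. We include its short proof.
\begin{lemma}\label{lem:tv}
Let $\pi_0$ and $\pi_1$ be laws on an interval of half-length $A$, with the same first $m\ge1$ moments. If $q=eA^2/(m\tau^2)\le1/2$, then their convolutions with $N(0,\tau^2)$ are within total variation $q^{m/2}$.
\end{lemma}
\begin{proof}
Center the interval at zero. Let $d_l$ be the difference of the $l$-th moments, so that $|d_l|\le2A^l$. The difference of the two mixture densities, divided by the $N(0,\tau^2)$ density, equals $\sum_{l>m}d_l\,\mathrm{He}_l(x/\tau)/(\tau^l\,l!)$. The Hermite polynomials $\mathrm{He}_l$ are orthogonal under $N(0,1)$, with squared norms $l!$. By the Cauchy--Schwarz inequality, the squared total variation is at most
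\[
\sum_{l>m}\frac{(A/\tau)^{2l}}{l!}\le\sum_{l>m}q^l\le q^m .\qedhere
\]
\end{proof}

\subsection{Reduction to scalar targets}
\begin{lemma}\label{lem:scalar}
Let $b=1$. A player with action $(x,0,\dots,0)$ and target $z=(z^{(1)},z_\perp)$ has regret at least $\frac12|x-\Pi(z^{(1)})|$.
\end{lemma}
\begin{proof}
Put $a=|x-z^{(1)}|$ and $u=\|z_\perp\|_2^2$. The regret equals
\[
\min\Big(\sqrt{a^2+u},\ \ 1+\sqrt{a^2+u}-\sqrt{(z^{(1)})^2+u}\Big).
\]
The first entry increases with $u$. The second is monotone in $u$ and tends to $1$. So the regret is at least the smaller of $1$ and its value at $u=0$. That value is $|x-\Pi(z^{(1)})|$, which is at most $2$.
\end{proof}

\end{document}
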